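# MINIMAX ESTIMATION OF FUNCTIONALS IN NONPARAMETRIC INSTRUMENTAL REGRESSION WITH ERRORS IN VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a linear functional of the structural function, such as a point value or a weighted average derivative, can be estimated when the regressor is both endogenous and mismeasured. The latent regressor and the instrument take values in a cube. The operator is unknown and mildly ill-posed, of degree larger than the dimension. The measurement error has a known ordinary smooth law with regular tails. Over Sobolev classes we obtain the minimax rate, and hence a necessary and sufficient condition for root-$n$ estimation. Above a smoothness threshold the rate is a power of $n$. Below the threshold it carries an additional factor $\exp\{-(c+o(1))\sqrt{\log n}\}$, and we determine $c$ exactly. This constant depends on the ratio of the two constants in the link condition. The upper bounds come from a multilevel wavelet deconvolution estimator that never inverts an estimated operator.

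## 1. Introduction

This paper is about the parameter $\theta=\langle\ell,m\rangle$, with $\ell$ known, in the model

$$Y=m(X^*)+U,\quad E[U|W]=0,\qquad X=X^*+\epsilon,\quad \epsilon\perp\!\!\!\perp(X^*,W).\tag{1}$$

The data are $n$ independent copies of $(Y,X,W)$. The regressor $X^*$ is unobserved and may be endogenous, and $\epsilon$ may depend on $U$. Point values, integrals of demand curves and weighted average derivatives all have the form $\theta$.

Adusumilli and Otsu (2018) proposed a wavelet deconvolution estimator of $m$ in (1). Suppose that $X^*$ is scalar, $m$ has smoothness $\beta$, the degree of ill-posedness is $s$, and the error is ordinary smooth of order $\alpha$. Their $L_2$ rate is then $n^{-\beta/(2(\alpha+s+\beta)+1)}$. This leaves open how much of the slowdown is inherited by the scalar parameters that applied work reports, and whether root-$n$ inference survives.

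More is known when $X^*$ is observed. Severini and Tripathi (2012) derived efficiency bounds. Breunig and Johannes (2016) obtained minimax rates for linear functionals when $\beta>3/2$. Inference is studied by Chen and Christensen (2018), Bennett *et al.* (2023) and Graham and Rotnitzky (2026). See also Butucea and Comte (2009) for functionals in deconvolution, and Efromovich and Koltchinskii (2001) and Hoffmann and Reiss (2008) for global loss with a noisy operator. These results do not give the minimax risk for $\theta$ in (1).

We determine the rate of this risk when $X^*,W\in[0,1]^d$, $s>d$, and the error law is known and ordinary smooth with regular tails. Let $\gamma$ be the smoothness of $\ell$. If $\gamma>s$, the class also requires the adjoint equation to have a unique solution, of smoothness $\gamma-s$. The answer depends on the sign of

$$\Delta=d-2(\beta-\alpha)_+-2(\gamma-s)_+ .$$

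If $\Delta\le0$, the minimax root mean squared error is of order $n^{-(\beta+\gamma)/(2(\beta\vee\alpha)+2(\gamma\vee s))}$. If $\Delta>0$, it equals

$$\Big[n\exp\big\{(c_*+o(1))\sqrt{\log n}\big\}\Big]^{-\frac{\beta+\gamma}{2(s+\alpha)+d}},\qquad c_*^2=\frac{\Delta}{\beta+(\gamma\vee s)}\log\frac{\kappa_++\kappa_-}{\kappa_+-\kappa_-},\tag{2}$$

where $\kappa_-$ and $\kappa_+$ are the constants in the link condition (3) below. In particular, uniform root-$n$ estimation is possible if and only if

$$\beta\ge\alpha,\qquad\gamma\ge s,\qquad\beta+\gamma\ge\alpha+s+d/2 .$$

Formula (2) is our main result. The constants in a link condition usually affect only the multiplicative constant of a risk bound. Here they change the rate. Attaining (2) also requires more basis functions than the usual stability condition for the estimated operator allows.

Section 2 constructs the estimator. Section 3 states the minimax results, and Section 4 treats inference. Section 5 concludes. All proofs are in Appendix A.

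**Notation.** Let $\mathcal X=[0,1]^d$. We write $\|\cdot\|$ for $L_2$ and operator norms, $f^{\rm ft}(t)=\int e^{\mathrm it'x}f(x)dx$, and $f_\epsilon^{\rm ft}(t)=Ee^{\mathrm it'\epsilon}$. The operator $y\otimes z$ maps $h$ to $\langle z,h\rangle y$. Constants $C,c>0$ may change from line to line and do not depend on $n$ or on the member of the model class. Throughout,

$$\nu=2(s+\alpha)+d,\qquad\tau=(\gamma-s)_+,\qquad\rho=\frac{\kappa_+-\kappa_-}{\kappa_++\kappa_-}.$$

## 2. Estimator

### 2.1. General construction

Let $f$ be the density of $(X^*,W)$. Put $(Ah)(w)=\int h(x)f(x,w)dx$ and $r(w)=E[Y|W=w]f_W(w)$, so that $Am=r$.

For $j\ge j_0$, let $V_j$ be the tensor product multiresolution spaces on $\mathcal X$ of Cohen, Daubechies and Vial (1993), with regularity above $\alpha+\beta+s+|\gamma|$. For $0\le j<j_0$, let $V_j$ consist of the constants. Let $P_j$ be the projection on $V_j$, and define

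$$\Lambda=P_0+\sum_{j\ge j_0}2^j(P_j-P_{j-1}),\qquad\|h\|_t=\|\Lambda^th\|.$$

We use the following standard facts (Cohen, 2003).

- For $t\ge0$ below the regularity, $\|\cdot\|_t$ is equivalent to the Sobolev norm of $H^t(\mathcal X)$.
- We have $\dim V_j\le2^{jd}$, and the kernel of $P_j$ is bounded by $C2^{jd}$. Thus $\|h\|_\infty\le C2^{jd/2}\|h\|$ on $V_j$.
- For $j>j_0$, both $V_j$ and $V_j\ominus V_{j-1}$ have orthonormal bases with supports of diameter $O(2^{-j})$, placed on a regular grid.

Since $s>d$, we can fix $j_0$ so large that the kernel $f_0$ of $\Lambda^{-s}$ takes values in $[1/2,3/2]$.

Ill-posedness is described by a link condition, as in Chen and Reiss (2011):

$$\kappa_-\|h\|_{-s}\le\|Ah\|\le\kappa_+\|h\|_{-s}\qquad\text{for all }h\in L_2(\mathcal X).\tag{3}$$

Thus $B=A\Lambda^s$ extends to $L_2(\mathcal X)$ with $\kappa_-\|h\|\le\|Bh\|\le\kappa_+\|h\|$. With $u=\Lambda^{-s}m$, we consider the equations

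$$Bu=r,\qquad B^*q=\Lambda^s\ell.\tag{4}$$

The second is the adjoint equation $A^*q=\ell$. It is used only when $\gamma>s$.

To correct for measurement error, take a bounded linear extension $\mathcal E:H^\alpha(\mathcal X)\to H^\alpha(\mathbb R^d)$. Define $h^\dagger$ by $(h^\dagger)^{\rm ft}(t)=(\mathcal Eh)^{\rm ft}(t)/f_\epsilon^{\rm ft}(-t)$. For an ordinary smooth error of order $\alpha$,

$$E[h^\dagger(X)|X^*,W]=h(X^*),\qquad\|h^\dagger\|\le C\|h\|_\alpha.\tag{5}$$

Hence any batch $\mathcal I$ of observations gives unbiased estimators of $B$ and $r$ on the wavelet spaces:

$$\langle z,\hat Bh\rangle=\frac1{|\mathcal I|}\sum_{l\in\mathcal I}z(W_l)(\Lambda^sh)^\dagger(X_l),\qquad\langle z,\hat r\rangle=\frac1{|\mathcal I|}\sum_{l\in\mathcal I}z(W_l)Y_l.\tag{6}$$

### 2.2. Multilevel wavelet deconvolution estimator

Write either equation in (4) as $Tv=y$. Let $p$ be the smoothness of its solution, so that $p=\beta+s$ for $u$ and $p=\tau$ for $q$. Fix a large integer $L$ and set

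$$\kappa_L=\kappa_--\frac1L,\qquad\rho_L=\frac{\kappa_+-\kappa_L}{\kappa_++\kappa_L},\qquad N=\Big\lceil\frac{(Lp+2)\log2}{\log(1/\rho_L)}\Big\rceil .$$

Let $\eta_0,\dots,\eta_{N-1}$ be the reciprocals of the zeros of the Chebyshev polynomial of degree $N$ for the interval $[\kappa_L^2,\kappa_+^2]$. On this interval (Saad, 2003),

$$\Big|\prod_t(1-\eta_tx)\Big|\le2\rho_L^N\le2^{-Lp-1}.\tag{7}$$

Choose a resolution $J=2^{\bar j}$, with $\bar j$ a multiple of $L$, and a subsample of size $n_0$. Start from zero and visit the levels $j=0,L,2L,\dots,\bar j$ in turn. At level $j$, let $v_0$ be the output of the previous level and compute

$$v_{t+1}=v_t+\eta_t\hat T^*(\check y-\check Tv_t),\qquad t=0,\dots,N-1.\tag{8}$$

Here $\hat T$ and $\check T$ estimate the restriction $T_j:V_j\to V_{j+L}$ of $P_{j+L}T$ by (6), and $\check y$ estimates $P_{j+L}y$. In the adjoint equation, $\check y=P_{j+L}y$ is known. Every step uses two fresh batches, one for $\hat T$ and one for $(\check T,\check y)$. At level $j=\bar j-iL$, each batch has size $n_j=\lfloor n_0/(4N(i+1)^2)\rfloor$. Fewer than $n_0$ observations are used in total.

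Let $\hat u$ be the final output for the first equation, and put $\hat m=\Lambda^s\hat u$. If $\gamma>s$, compute $\hat q$ from a second subsample of size $n_0$. Otherwise put $\hat q=0$. With $\mathcal I_3$ the remaining $n-2n_0$ observations, our estimator is

$$\hat\theta=\langle\ell,\hat m\rangle+\frac1{|\mathcal I_3|}\sum_{l\in\mathcal I_3}\hat q(W_l)\{Y_l-\hat m^\dagger(X_l)\}.\tag{9}$$

### 2.3. Related methods

The corrected coefficients (6) follow Adusumilli and Otsu (2018). Without noise, (8) is a Chebyshev iteration arranged like the cascadic multigrid method of Bornemann and Deuflhard (1996). The use of two batches recalls split-sample instrumental variables (Angrist and Krueger, 1995). Estimating a polynomial approximation without bias goes back at least to Lepski, Nemirovski and Spokoiny (1999), and Kong and Valiant (2018) applied this idea to an inverse covariance matrix. The correction in (9) is the usual doubly robust one (Bennett *et al.*, 2023), with separate subsamples as in Newey and Robins (2018).

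## 3. Asymptotic theory: Minimax rates

Fix $s>d$, $\alpha\ge0$, $\beta>0$, $\gamma>-\beta$ and $0<\kappa_-<1<\kappa_+$.

**Assumption 1.** *The law of $\epsilon$ is known. (i) $|f_\epsilon^{\rm ft}(t)|\asymp(1+|t|)^{-\alpha}$ on $\mathbb R^d$. (ii) If $\alpha>0$, then outside some ball $\epsilon$ has a density $f_\epsilon$ whose derivatives of order at most $\lceil\alpha\rceil$ are continuous and bounded in absolute value by $Cf_\epsilon$.*

**Assumption 2.** *If $\gamma<s$, then $\|P_j\ell\|_s\asymp2^{j(s-\gamma)}$ as $j\to\infty$. If $\gamma\ge s$, then $0<\|\ell\|_\gamma<\infty$.*

**Assumption 3.** *(i) $f\le M$, $E[Y^2|W]\le M$ and $\|m\|_\beta\le M$. (ii) Condition (3) holds, and $\|Ah\|_s\le M\|h\|$ for all $h$. (iii) If $\gamma>s$, then $A^*$ is injective, $\|A^*h\|_\gamma\le M\|h\|_\tau$ for all $h$, and $\|q\|_\tau\le M$.*

Assumption 1 covers the Laplace and gamma laws for $d=1$, and the law with $f_\epsilon^{\rm ft}(t)=(1+|t|^2)^{-\alpha/2}$ for any $d$. It also covers $\epsilon=0$, with $\alpha=0$. Part (ii) is needed only for the lower bounds.

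In Assumption 2, $\ell$ may be a distribution. The assumption implies $\|(P_j-P_{j-1})\ell\|\le C2^{-j\gamma}$, so the wavelet series defining $\theta$ converges. A point value has $\gamma=-d/2$. For $d=1$, the integral over an interior interval has $\gamma=1/2$. A weighted average derivative with a nonzero weight in $C_c^\infty((0,1)^d)$ satisfies the assumption for every $\gamma\ge s$.

Assumption 3 (ii) says that $A$ smooths by $s$ derivatives. It does not restrict the singular functions of $A$ to be known. If $\gamma\ge s$, a solution $q\in L_2$ exists by (3), and part (iii) makes any extra smoothness of $\ell$ pass to $q$.

Let $\mathcal P$ be the class of models (1) that satisfy Assumption 3. We take $M$ above a threshold that depends only on $\ell$, the wavelets and the constants fixed above. The minimax risk is

$$R_n=\inf_{\tilde\theta}\sup_{\mathcal P}\{E(\tilde\theta-\theta)^2\}^{1/2}.$$

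In this section $n_0=\lfloor n/3\rfloor$.

### 3.1. Smooth case

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $\Delta\le0$. Then*

$$R_n\asymp n^{-\frac{\beta+\gamma}{2(\beta\vee\alpha)+2(\gamma\vee s)}}.$$

*The estimator (9) attains this rate with $L$ large and $J\asymp n^{1/(\nu-\Delta)}$.*

If $\beta\ge\alpha$, the rate in Theorem 1 is the same as when $X^*$ is observed. If $\beta<\alpha$, then $\Delta\le0$ forces $\gamma>s$, and the exponent is $(\beta+\gamma)/(2\alpha+2\gamma)$. It is below $1/2$ however large $\gamma$ is.

### 3.2. Rough case

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and $\Delta>0$. Let $c_*=\{\Delta\log(1/\rho)/(\beta+s+\tau)\}^{1/2}$. Then*

$$\log R_n=-\frac{\beta+\gamma}{\nu}\Big\{\log n+c_*\sqrt{\log n}\Big\}+o(\sqrt{\log n}).$$

*For every $c\in(0,c_*)$, the estimator (9) with $L$ large and $J^\nu\asymp ne^{c\sqrt{\log n}}$ has root mean squared error $O(J^{-\beta-\gamma})$ uniformly over $\mathcal P$.*

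Since $2(\beta+\gamma)\le\nu-\Delta$, this rate is polynomially slower than $n^{-1/2}$. Together with Theorem 1, this proves the root-$n$ criterion in the introduction.

Measurement error brings the rough case to ordinary levels of smoothness. Consider $m(x_0)$ with $d=1$ and a Laplace error. The rate is $n^{-(\beta-1/2)/(2\beta+2s)}$ if $\beta\ge5/2$, while Theorem 2 applies for $1/2<\beta<5/2$. Without measurement error, Theorem 1 applies for all $\beta>1/2$.

The constant $c_*$ can be explained through $\lambda=J^\nu/n$. The stability condition in Theorem 1 of Adusumilli and Otsu (2018) corresponds to $\lambda\to0$. The recursion (8) continues past $\lambda=1$. Each further step shrinks the bias by about $\rho$ and multiplies the variance by about $\lambda^2$. At $\lambda=1$, the variance of $\hat\theta$ is below the squared bias bound by a factor $n^{\Delta/\nu}$. This margin is used up when $\log\lambda=c_*\sqrt{\log n}$.

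For the lower bound, we hide in the operator a chain of about $\sqrt{\log n}$ random directions, at frequencies that vary along the chain. On these directions $B$ is a band matrix whose inverse decays at nearly the slowest rate permitted by (3) (cf. Demko, Moss and Smith, 1984). The sign of $\theta$ can be learned only by following the whole chain. We bound the information that passes along it by the coupling method of Dobrushin (1970).

## 4. Asymptotic theory: Inference

In the interior of the root-$n$ region, the estimator is asymptotically normal.

**Theorem 3.** *Suppose that Assumptions 1–3 hold with $\beta>\alpha$, $\gamma>s$ and $\Delta<0$. Take $L$ large, $n_0=\lfloor n/\log n\rfloor$, and $J\asymp n^b$ with $1/(2\beta+2\gamma)<b<1/\nu$. Then*

$$\sqrt n(\hat\theta-\theta)\to_dN(0,\sigma^2),\qquad\sigma^2=E\big[q(W)^2\{Y-m^\dagger(X)\}^2\big].$$

*The sample variance of the summands in (9) is consistent for $\sigma^2$.*

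Thus the usual Wald interval is asymptotically valid at each such model with $\sigma^2>0$.

## 5. Conclusion

Over the classes considered here, root-$n$ estimation under endogeneity and measurement error requires three things. The structural function must be smooth enough to offset the measurement error. The functional must be smooth enough to offset the ill-posedness. The two surpluses must add up to at least $d/2$. When $\Delta>0$, the conditioning of the unknown operator enters the minimax rate through the explicit constant $c_*$. Our estimator uses the constants that define the class. Adaptation, unknown or supersmooth error laws, and severely ill-posed models are not treated.

## Appendix A. Mathematical Appendix

### A.1. Moments of the recursion

Constants in Sections A.1–A.3 may depend on $L$. Put $\lambda=J^\nu/n_0$. For a sufficiently large constant $C$, let

$$\Pi=\prod_{i\ge0}\{1+C\lambda(i+1)^22^{-iL\nu}\}^{2N}.$$

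We write $\Pi_u,N_u$ and $\Pi_q,N_q$ for the two equations, with $\Pi_q=1$ and $N_q=0$ if $\gamma\le s$. If $\lambda$ is bounded, so is $\Pi$. If $\lambda\to\infty$, then

$$\log\Pi=2N\sum_{i\ge0}(\log\lambda-iL\nu\log2)_++o(\log^2\lambda)=\frac{N+o(1)}{L\nu\log2}\log^2\lambda.\tag{10}$$

**Lemma 1.** *Let $L$ and $n_0$ be large and $J\le n_0$. Uniformly over $\mathcal P$,*

$$\|E\hat u-u\|\le CJ^{-\beta-s},\qquad\|\mathrm{Cov}(\hat u)\|\le C\Pi_uJ^{2(\alpha-\beta)_+}/n_0 .$$

*If $\gamma>s$, then also $\|E\hat q-q\|\le CJ^{-\tau}$ and $\|\mathrm{Cov}(\hat q)\|\le C\Pi_qJ^{2(s+\alpha)}/n_0$.*

*Proof.* The density of $(X,W)$ is bounded by $M$. By (5), the estimators from a batch of size $n_j$ satisfy

$$\mathrm{Var}\langle z,\hat Th\rangle\le C\|z\|_{a_1}^2\|h\|_{a_2}^2/n_j,\qquad\mathrm{Var}\langle z,\check y\rangle\le C\|z\|_{a_1}^2/n_j.\tag{11}$$

Here $(a_1,a_2)=(0,s+\alpha)$ for $T=B$, and $(a_1,a_2)=(s+\alpha,0)$ for $T=B^*$.

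Assumption 3 (ii) gives $\|(I-P_{j+L})BP_j\|\le M2^{-Ls}$. If $\gamma>s$, part (iii) gives $\|(I-P_{j+L})B^*P_j\|\le M2^{-L\tau}$. It also makes $B$ invertible, so that $\kappa_-\|h\|\le\|B^*h\|\le\kappa_+\|h\|$. Hence, for large $L$, the singular values of $T_j$ lie in $[\kappa_L,\kappa_+]$ for both equations.

*Mean.* Let $v^{(j)}\in V_j$ be the least squares solution of $T_jh=P_{j+L}y$. Then $\|v^{(j)}-P_jv\|\le\kappa_L^{-1}\|T(v-P_jv)\|$, so $\|v^{(j)}-v\|\le C2^{-jp}$. Put

$$\xi=\check y-\check Tv_t,\qquad\bar\xi=P_{j+L}y-T_jv_t,\qquad\zeta_t=T_j^*(\xi-\bar\xi)+(\hat T-T_j)^*\xi .$$

The two batches are fresh and independent, so $\zeta_t$ has mean zero given the past. Recursion (8) reads

$$v_{t+1}-v^{(j)}=(I-\eta_tT_j^*T_j)(v_t-v^{(j)})+\eta_t\zeta_t.\tag{12}$$

By (7),

$$\|Ev_N-v\|\le2^{-Lp-1}\|Ev_0-v\|+C2^{-jp}.$$

Induction over levels gives $\|Ev_N-v\|\le C2^{-jp}$. Since $N$ is fixed, the same bound holds for every iterate at level $j$.

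*Covariance.* Let $S_t=\|\mathrm{Cov}(v_t)\|$, and define

$$\lambda_j=2^{j\nu}/n_j,\qquad b_j=2^{2j\{a_1+(a_2-p)_+\}}/n_j,\qquad Q_t=b_j+\lambda_jS_t .$$

The bound on the mean and $\dim V_j\le2^{jd}$ yield

$$E\|v_t\|_{a_2}^2\le C2^{2j(a_2-p)_+}+2^{j(2a_2+d)}S_t.\tag{13}$$

By (11) and (13), $E\langle z,\xi-\bar\xi\rangle^2\le CQ_t$ for every unit $z\in V_{j+L}$. Since $\|\bar\xi\|\le\kappa_+\|v_t-v\|$, it follows that

$$E\|\xi\|^2\le C(2^{-2jp}+2^{jd}S_t+2^{jd}Q_t).$$

Applying (11) to $\hat T$, conditionally on $\xi$, we get

$$\|\mathrm{Cov}(\zeta_t)\|\le CQ_t+C2^{2j(s+\alpha)}E\|\xi\|^2/n_j\le C(1+\lambda_j)Q_t .$$

Now (12) gives $S_{t+1}\le CS_t+C(1+\lambda_j)Q_t$, and hence $Q_{t+1}\le C(1+\lambda_j)^2Q_t$. Therefore $\|\mathrm{Cov}(\zeta_t)\|\le C(1+\lambda_j)^{2N-1}Q_0$ for all $t<N$.

Iterate (12) through the level. The variables $v_0,\zeta_0,\dots,\zeta_{N-1}$ are uncorrelated, so (7) implies

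$$S_N\le\tfrac14S_0+C(1+\lambda_j)^{2N-1}(b_j+\lambda_jS_0)\le(1+C\lambda_j)^{2N}(\tfrac14S_0+Cb_j).$$

Iterating over levels bounds the norm of the final covariance by

$$C\Pi\sum_i4^{-i}b_{\bar j-iL}\le C\Pi J^{2a_1+2(a_2-p)_+}/n_0 .\qquad∎$$

### A.2. Upper bounds in Theorems 1 and 2

Write $S_u=\|\mathrm{Cov}(\hat u)\|$ and $S_q=\|\mathrm{Cov}(\hat q)\|$. If $\gamma\le s$, then

$$\hat\theta-\theta=\langle\Lambda^sP_{\bar j}\ell,\hat u-u\rangle-\langle\ell,m-P_{\bar j}m\rangle .$$

The last term is $O(J^{-\beta-\gamma})$, and $\|P_{\bar j}\ell\|_s\le CJ^{s-\gamma}$. So the mean squared error is at most $CJ^{-2(\beta+\gamma)}+CJ^{2(s-\gamma)}S_u$.

If $\gamma>s$, then (4) and (5) give $E[\hat\theta-\theta|\hat u,\hat q]=\langle\hat q-q,B(u-\hat u)\rangle$. Split each factor into its mean and its centered part. By independence,

$$E\langle\hat q-q,B(u-\hat u)\rangle^2\le C\{J^{-2(\beta+\gamma)}+J^{-2\tau}S_u+J^{-2(\beta+s)}S_q+J^dS_uS_q\}.\tag{14}$$

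The conditional variance of $\hat\theta$ is at most $C\|\hat q\|^2(1+\|\hat m\|_\alpha^2)/n$. By (13) and Lemma 1,

$$E\|\hat q\|^2\le C(1+\lambda\Pi_q),\qquad E\|\hat m\|_\alpha^2\le CJ^{2(\alpha-\beta)_+}(1+\lambda\Pi_u).$$

Note that $\nu-\Delta=2(\beta\vee\alpha)+2(\gamma\vee s)$. In both cases we therefore obtain

$$E(\hat\theta-\theta)^2\le CJ^{-2(\beta+\gamma)}\{1+\lambda(1+\lambda)^2\Pi_u\Pi_qJ^{-\Delta}\}.\tag{15}$$

In Theorem 1, $\lambda\asymp J^\Delta\le1$, so the expression in braces is bounded.

In Theorem 2, $\log\lambda=c\sqrt{\log n}+O(1)$. By (10), the second term in braces equals $n^{e_L+o(1)}$, where

$$e_L=\frac1\nu\Big\{\frac{(N_u+N_q)c^2}{L\log2}-\Delta\Big\}\ \longrightarrow\ \frac1\nu\Big\{\frac{(\beta+s+\tau)c^2}{\log(1/\rho)}-\Delta\Big\}\quad\text{as }L\to\infty .$$

The limit is negative for $c<c_*$. So the expression in braces is bounded for a large fixed $L$. Letting $c\uparrow c_*$ proves the upper bound. ∎

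### A.3. Proof of Theorem 3

Here $\lambda$ tends to zero polynomially. The right side of (14) is at most

$$CJ^{-2(\beta+\gamma)}+C(J^{-2\tau}+J^{-2(\beta-\alpha)}+\lambda)/n_0=o(1/n).$$

Lemma 1 also gives $E\|\hat q-q\|^2\to0$ and $E\|\hat m-m\|_\alpha^2\to0$.

Let $\psi=q(W)\{Y-m^\dagger(X)\}$, which has mean zero and finite variance. Let $\hat\psi$ be the corresponding summand in (9). The bounded density, (5) and the independence of $\hat q$ and $\hat m$ imply $E(\hat\psi-\psi)^2\to0$. Conditioning on $(\hat u,\hat q)$ then shows that

$$\hat\theta-\theta=|\mathcal I_3|^{-1}\sum_{l\in\mathcal I_3}\psi_l+o_p(n^{-1/2}).$$

Since $|\mathcal I_3|/n\to1$, both claims follow from the central limit theorem and the law of large numbers. ∎

### A.4. Preliminaries for the lower bounds

Extend functions on $\mathcal X$ by zero. Put $h^\flat(x)=Eh(x-\epsilon)$ and $g(x)=P(x-\epsilon\in\mathcal X)$. Then $|h^\flat|\le\|h\|_\infty g$ and $\int g=1$.

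**Lemma 2.** *If $h\in V_j\ominus V_{j-1}$ is supported in $[1/4,3/4]^d$, then $\int(h^\flat)^2/g\le C2^{-2j\alpha}\|h\|^2$, where $0/0=0$.*

*Proof.* For $\alpha=0$, use $(h^\flat)^2\le(h^2)^\flat g$. Let $\alpha>0$. For every $G\in H^\alpha(\mathcal X)$,

$$\Big|\int hG\Big|\le C2^{-j\alpha}\|h\|\,\|G\|_{H^\alpha(\mathcal X)}.\tag{16}$$

By duality and Assumption 1 (i), $\|h^\flat\|\le C2^{-j\alpha}\|h\|$. The function $h^\flat$ vanishes outside the closed set $[1/4,3/4]^d+\mathrm{supp}(\epsilon)$. On that set, $P(x-\epsilon\in(0,1)^d)$ is positive and lower semicontinuous, so $g$ is bounded below on its compact subsets. This handles the integral over any fixed ball.

For large $|x|$, Assumption 1 (ii) and Gronwall's inequality give $f_\epsilon(x-y)\le Cg(x)$ for all $y\in\mathcal X$. Thus $\|f_\epsilon(x-\cdot)\|_{H^\alpha(\mathcal X)}\le Cg(x)$. By (16), $|h^\flat(x)|\le C2^{-j\alpha}\|h\|g(x)$, which handles the rest. ∎

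**Lemma 3.** *For each large $j$ there is a unit vector $\varphi_j$, supported in a strip $\mathcal S=\{w:w_1\in I\}$ with $I$ an interval of length at most $1/8$, such that*

$$\langle\Lambda^s\ell,\varphi_j\rangle\ge c2^{j(s-\gamma)_+},\qquad\|\varphi_j\|_\infty\le C2^{jd/2},\qquad\|\varphi_j\|_t\le C2^{jt}\quad(0\le t\le\beta+s).$$

*If $\gamma\ge s$, then $\varphi_j$ does not depend on $j$.*

*Proof.* If $\gamma\ge s$, then $\Lambda^s\ell$ is a nonzero element of $L_2$. Take a smooth unit vector with small support that has positive inner product with it.

If $\gamma<s$, expand $\Lambda^sP_j\ell$ in the localized orthonormal basis of $V_j$. Divide the terms into a bounded number of groups, each supported in a strip of width $1/8$. Normalize the group with the largest norm and use Assumption 2. ∎

**Lemma 4.** *Let $D\ge8$. Let $H_0$ and $H_1$ be smooth functions on the closed unit ball of $\mathbb R^D$ with $\|\nabla H_i\|+\|\nabla^2H_i\|\le D/4$. Let $\pi_i$ have density proportional to $e^{H_i}$ on the unit sphere. Then there is a coupling $(z,z')$ of $\pi_0$ and $\pi_1$ with*

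$$E\|z-z'\|\le(2/D)\sup\|\nabla(H_1-H_0)\|.$$

*Proof.* Let $\pi_t$ correspond to $H_t=(1-t)H_0+tH_1$. We use the Bakry–Émery criterion (Bakry, Gentil and Ledoux, 2014, Proposition 4.8.1). It states that if $\mathrm{Ric}-\mathrm{Hess}\,H\ge k>0$ on a compact connected manifold, then the law proportional to $e^H$ satisfies $\mathrm{Var}(F)\le k^{-1}E\|\nabla F\|^2$.

On the sphere, $\mathrm{Ric}=D-2$, and the Riemannian Hessian of $H_t$ has norm at most $\|\nabla^2H_t\|+\|\nabla H_t\|$. So we may take $k=D/2$. For a 1-Lipschitz function $F$,

$$\Big|\frac d{dt}E_{\pi_t}F\Big|=|\mathrm{Cov}_{\pi_t}(F,H_1-H_0)|\le(2/D)\sup\|\nabla(H_1-H_0)\|.$$

Integrate in $t$ and apply Kantorovich duality. ∎

All models below are built in the same way. We specify $r$ and an invertible operator $B=I+\sum_ky_k\otimes y_k'$, where the sum is finite and $\int y_k'=0$. We set

$$f(x,w)=f_0(x,w)+\sum_ky_k(w)(\Lambda^{-s}y_k')(x),\qquad m=\Lambda^sB^{-1}r,\qquad Y=r(W)+G,$$

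where $G\sim N(0,1)$ is independent of $(X^*,W,\epsilon)$. In every case $\|f-f_0\|_\infty\to0$ and $\|r\|_\infty\to0$, because $s>d$. So for large $n$, $f$ is a bounded density, $W$ is uniform, and $E[Y^2|W]\le2$. Moreover $A=B\Lambda^{-s}$, so $U=Y-m(X^*)$ satisfies $E[U|W]=0$.

The conditional density of $X$ given $W=w$ is

$$g_0(x|w)+\sum_ky_k(w)(\Lambda^{-s}y_k')^\flat(x),\tag{17}$$

where $g_0(\cdot|w)=f_0(\cdot,w)^\flat$ lies between $g/2$ and $3g/2$. The ratio of (17) to $g_0$ tends to one uniformly.

To verify membership in $\mathcal P$, it remains to bound the singular values of $B$, $\|\Lambda^sB\Lambda^{-s}\|$ and $\|u\|_{\beta+s}$. If $\gamma>s$, we must also bound $\|\Lambda^\tau B^*\Lambda^{-\tau}\|$ and $\|q\|_\tau$.

Finally, suppose that two mixtures of models in $\mathcal P$ have $\theta=\theta_n$ and $\theta=-\theta_n$ respectively, and that their Kullback–Leibler divergence is bounded. Then $R_n\ge c|\theta_n|$ (Tsybakov, 2009, Theorem 2.2).

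### A.5. Lower bound in Theorem 1

Let $\beta\ge\alpha$. Take $B=I$ and $r=\pm n^{-1/2}\varphi_j$, with $2^{j(\beta+s)}\asymp\sqrt n$. Both models belong to $\mathcal P$, and their divergence is 2. By Lemma 3, $|\theta|\ge cn^{-1/2}2^{j(s-\gamma)_+}$, which is the claimed rate.

Let $\beta<\alpha$, so that $\tau\ge d/2$. Choose $j$ with $2^{j(\alpha+\gamma)}\asymp\sqrt n$, and write $\varphi=\varphi_j$. Take a unit $z\in V_j\ominus V_{j-1}$ supported in $[1/4,3/4]^d\setminus\mathcal S$ with $\langle\ell,z\rangle=0$. Put $B=I\mp2^{-j\tau}\varphi\otimes z$ and $r=2^{-j(\beta+s)}z$. Then

$$u=2^{-j(\beta+s)}(z\pm2^{-j\tau}\varphi),\qquad q=\Lambda^s\ell\pm2^{-j\tau}\langle\Lambda^s\ell,\varphi\rangle z .$$

Also $\|B-I\|\to0$, and both conjugated operators have norm at most 2. So both models belong to $\mathcal P$ for large $n$. By (17) and Lemma 2, their divergence is at most $Cn2^{-2j(\tau+s+\alpha)}\le C$. Finally, $\theta=\pm2^{-j(\beta+\gamma)}\langle\Lambda^s\ell,\varphi\rangle$, which gives the claimed rate. ∎

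### A.6. Lower bound in Theorem 2

Put $p=\beta+s$ and $\bar\kappa=(\kappa_++\kappa_-)/2$. Fix $\rho_1\in(0,\rho)$ and let $\varrho=\log(1/\rho_1)$. Fix $k_0>0$ with

$$\frac{\nu\varrho k_0^2}{p+\tau}>\frac\Delta\nu.\tag{18}$$

Constants may depend on $\rho_1$ and $k_0$, and $n$ is taken large.

**Step 1: The chain.** Let $K=\lceil k_0\sqrt{\log n}\rceil$, $\bar K=2K+1$ and $J_*=n^{1/\nu}\log n$. Define

$$x_i=\varrho\min\{i/p,\ (K-i)/\tau\},\qquad0\le i\le K,$$

where the second entry is omitted if $\tau=0$. For $0\le k\le\bar K$, let $J_k$ be the smallest power of two that is at least $J_*\exp(x_{\lfloor k/2\rfloor})$. Then $J_k\asymp J_{k+1}$ and $J_k=n^{1/\nu+o(1)}$, uniformly in $k$.

Take $\varphi$ and $\mathcal S$ from Lemma 3 at level $\log_2J_{\bar K}$. Choose $\bar K+1$ disjoint slabs of width of order $1/K$ in $[1/4,3/4]^d\setminus\mathcal S$. Let $E_k$ consist of the combinations $z$ of wavelets of level $\log_2J_k$, supported in the $k$th slab, that satisfy $\langle\ell,z\rangle=0$. Then $\Lambda=J_k$ on $E_k$, and $D_k=\dim E_k\asymp J_k^d/K$.

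Draw $z_0,\dots,z_{\bar K}$ independently and uniformly from the unit spheres of these spaces. Together with $\varphi$ they are orthonormal. Put $a=J_*^{-p}/\log n$ and $\delta=J_*^{-\tau}/\log n$. Let $B$ be the identity on the orthogonal complement of the $z_k$, and set

$$\begin{aligned}Bz_{2i}&=z_{2i+1}&&(0\le i\le K),\\ Bz_{2i+1}&=\bar\kappa(z_{2i}-\rho_1z_{2i+2})&&(0\le i<K),\\ Bz_{\bar K}&=\bar\kappa(z_{2K}-\delta\varphi).\end{aligned}$$

Take $r=\iota az_0$ with $\iota=\pm1$. Let $\mathbb P_\iota$ be the law of the sample, averaged over the $z_k$.

**Step 2: The models belong to $\mathcal P$.** If $\delta$ were zero, the singular values of $B$ would equal 1 or lie in $[\bar\kappa(1-\rho_1),\bar\kappa(1+\rho_1)]$. These values lie in a fixed compact subset of $(\kappa_-,\kappa_+)$. Since $\delta\to0$, condition (3) holds. Being injective and a finite rank perturbation of $I$, the operator $B$ is invertible.

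In $\Lambda^sB\Lambda^{-s}$, the coefficient $\rho_1$ is replaced by $\rho_1(J_{2i+2}/J_{2i})^s\le2^s$. If $\tau>0$, then in $\Lambda^\tau B^*\Lambda^{-\tau}$ it is replaced by $\rho_1(J_{2i}/J_{2i+2})^\tau\le2^\tau$. In both operators, the term containing $\delta$ has norm $o(1)$ and the other coefficients are unchanged. So both norms are bounded independently of $\rho_1$ and $k_0$.

Substitution in (4) verifies that

$$u=\iota a\Big(\bar\kappa^{-1}\sum_{i=0}^K\rho_1^iz_{2i+1}+\delta\rho_1^K\varphi\Big),\qquad q=\Lambda^s\ell+\delta\langle\Lambda^s\ell,\varphi\rangle\sum_{i=0}^K\rho_1^{K-i}z_{2i},$$

the latter for $\gamma>s$. By the choice of $x_i$, we have $\rho_1^iJ_{2i}^p\le CJ_*^p$ and $\rho_1^{K-i}J_{2i}^\tau\le CJ_*^\tau$. Hence $\|u\|_p$ and $\|q-\Lambda^s\ell\|_\tau$ are $O(K/\log n)=o(1)$.

All the models therefore belong to $\mathcal P$. They satisfy $\theta=\iota\theta_n$, where

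$$\theta_n=a\delta\rho_1^K\langle\Lambda^s\ell,\varphi\rangle\ge\frac{cJ_*^{-\beta-\gamma}}{\log^2n}\exp\Big\{-\frac{\beta+\gamma}{p+\tau}\varrho K\Big\}.\tag{19}$$

For $\gamma\ge s$, this uses $p+\tau=\beta+\gamma$. For $\gamma<s$, it uses Lemma 3 and $x_K=\varrho K/p$. It remains to show that $\mathrm{KL}(\mathbb P_+,\mathbb P_-)\to0$.

**Step 3: Reduction to posterior means.** Let $\mathcal F_0$ be generated by all the $(Y_l,W_l)$ and by those $X_l$ for which $W_l\notin\mathcal S$. Let $\mathcal F_t$ be generated by $\mathcal F_0$ and $X_1,\dots,X_t$.

Changing the signs of $\iota$ and of all the $z_k$ preserves $r$. It also preserves $f(\cdot,w)$ for $w\notin\mathcal S$. Hence $\mathbb P_+=\mathbb P_-$ on $\mathcal F_0$.

Let $\bar z_{\iota,t}=E_\iota[z_{\bar K}|\mathcal F_t]$. If $W_{t+1}=w\in\mathcal S$, the density of $X_{t+1}$ given $\mathcal F_t$ under $\mathbb P_\iota$ is

$$g_0(x|w)-\bar\kappa\delta\varphi(w)J_{\bar K}^{-s}\,\bar z_{\iota,t}^\flat(x),$$

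which is at least $g(x)/4$. The chain rule, the inequality $\mathrm{KL}\le\chi^2$ and Lemma 2 give

$$\mathrm{KL}(\mathbb P_+,\mathbb P_-)\le C\delta^2J_*^{-2(s+\alpha)}\sum_{t=0}^{n-1}E_+\big[\varphi(W_{t+1})^2\|\bar z_{+,t}-\bar z_{-,t}\|^2\big].\tag{20}$$

**Step 4: Derivatives of the log likelihood.** Put $E_{\bar K+1}=\mathbb R\varphi$, and let $z_{\bar K+1}=\delta\varphi$, which is not random. Call $(k,k')$ adjacent if $0\le k\le\bar K+1$, $0\le k'\le\bar K$ and $|k-k'|\le1$. For such a pair, and $y\in E_k$, $y'\in E_{k'}$ of norm at most one, define

$$Z_l(y,y')=J_{k'}^{-s}\,y(W_l)\,y'^\flat(X_l)/g_0(X_l|W_l).$$

By (17), the likelihood ratio of $X_l$ given $W_l$, relative to $g_0$, is $1+\sum_k\chi_{kl}$, where

$$\chi_{kl}=\sum_{k':\,(k,k')\text{ adjacent}}c_{kk'}Z_l(z_k,z_{k'})$$

and the $c_{kk'}$ are bounded constants. The slabs and $\mathcal S$ are disjoint, so at most one $\chi_{kl}$ is nonzero for each $l$. We regard the $\chi_{kl}$ as functions on the product of the unit balls. Define

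$$\omega_k^2=nJ_k^{-2(s+\alpha)}/D_k\asymp K(\log n)^{-\nu}\exp(-\nu x_{\lfloor k/2\rfloor}).$$

Then $\max_k\omega_k\to0$, $\min_k\omega_k=n^{-o(1)}$, $\omega_k\asymp\omega_{k+1}$ and $D_k\asymp D_{k+1}$. In particular,

$$|Z_l|\le CJ_*^{d-s}=o(\min_k\omega_k).$$

Under $g_0$, the variable $Z_l$ has mean zero, and $nEZ_l^2\le CD_{k'}\omega_{k'}^2$ by Lemma 2. Under any model of Step 1, the likelihood ratio equals $1+\chi_{kl}\le2$ wherever $Z_l\ne0$. By the Cauchy–Schwarz inequality, under any such model,

$$n|EZ_l|+nEZ_l^2\le CD_{k'}\omega_{k'}^2 .$$

Apply Bernstein's inequality to sums of $Z_l$ and of $Z_l^2$, on $1/4$-nets of the two unit spheres. The product of the nets has at most $e^{CD_{k'}}$ points. Both $|\sum_lZ_l|$ and $(\sum_lZ_l^2)^{1/2}$ are seminorms in each argument, so passing from the nets to the balls costs a factor of at most two. We obtain an event $\Omega$, with $\mathbb P_+(\Omega^c)\le e^{-n^c}$, on which

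$$\Big|\sum_{l\le t}Z_l(y,y')\Big|\le CD_{k'}\omega_{k'},\qquad\sum_{l\le n}Z_l(y,y')^2\le CD_{k'}\omega_{k'}^2\tag{21}$$

for all $t\le n$, all adjacent pairs, and all $y,y'$.

Under $\mathbb P_\iota$, the posterior of $(z_0,\dots,z_{\bar K})$ given $\mathcal F_t$ has density proportional to $\exp(H+H_\iota^Y)$, where

$$H=\sum_{k\le\bar K}\sum_{l\le n}\log(1+\chi_{kl})+\sum_{l\le t}\log(1+\chi_{\bar K+1,l}),$$

$$H_\iota^Y=\iota a\sum_lY_lz_0(W_l)-\frac{a^2}2\sum_lz_0(W_l)^2 .$$

Let $\partial$ and $\partial'$ be derivatives in unit directions, each within one of the spaces $E_k$. For each $\chi=\chi_{kl}$,

$$\partial\log(1+\chi)=\partial\chi+O(|\chi\,\partial\chi|),$$

$$\partial\partial'\log(1+\chi)=\partial\partial'\chi+O(|\chi\,\partial\partial'\chi|+|\partial\chi\,\partial'\chi|).$$

Each of $\chi$, $\partial\chi$ and $\partial\partial'\chi$ is a combination of boundedly many terms $Z_l$, with bounded coefficients. After summing over $l$, the first inequality in (21) bounds the leading terms, and the second bounds the remainders. Moreover, $\chi_{kl}$ involves only $z_{k-1},z_k,z_{k+1}$, and its mixed derivative in $z_{k-1}$ and $z_{k+1}$ vanishes. Hence, on $\Omega$,

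$$\|\nabla_kH\|\le CD_k\omega_k,\qquad\|\nabla_k\nabla_{k'}H\|\le\begin{cases}CD_k\omega_k,&|k-k'|\le1,\\CD_k\omega_k^2,&|k-k'|=2,\\0,&|k-k'|>2.\end{cases}\tag{22}$$

If $\beta>\alpha$, we also need to bound $H_\iota^Y$. Put $\omega_*^2=na^2/D_0=n^{-2(\beta-\alpha)/\nu+o(1)}$. Add to $\Omega$ the requirements

$$\sum_ly(W_l)^2\le Cn,\qquad\Big|\sum_lG_ly(W_l)\Big|\le C\sqrt{nD_0}\qquad\text{for all unit }y\in E_0 .$$

They too fail with probability at most $e^{-n^c}$. The first follows from Bernstein's inequality on a net, since $J_0^dD_0=o(n)$. The second follows from the Gaussian tail bound on a net, given the $W_l$. On $\Omega$ we then have

$$\|\nabla H_\pm^Y\|+\|\nabla^2H_\pm^Y\|\le C(a\sqrt{nD_0}+na^2)\le CD_0\omega_*.\tag{23}$$

**Step 5: Coupling the posteriors.** Fix $t$ and a sample in $\Omega$. For a coupling $(z,z')$ of the two posteriors, put $\mu_k=E\|z_k-z_k'\|$. Set $\mu_k=0$ for $k\notin\{0,\dots,\bar K\}$. By compactness, we can choose a coupling that minimizes $\sum_k\mu_k$.

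Redraw $(z_k,z_k')$ from an optimal coupling of their two conditional laws given the other coordinates. This gives another coupling of the posteriors, and it changes only $\mu_k$. By minimality, $\mu_k$ cannot decrease.

For $k\ge1$, the conditional laws do not involve $H_\iota^Y$. By (22), Lemma 4 applies to them. The gradients of their log densities differ by at most $\sum_{k'\ne k}\sup\|\nabla_k\nabla_{k'}H\|\,\|z_{k'}-z_{k'}'\|$. Therefore

$$\mu_k\le C\omega_k(\mu_{k-1}+\mu_{k+1})+C\omega_k^2(\mu_{k-2}+\mu_{k+2}),\qquad1\le k\le\bar K.\tag{24}$$

Let $\Gamma_0=1$, $\Gamma_k=\prod_{k'=1}^k(C_1\omega_{k'})$ and $Q=\max_k\mu_k/\Gamma_k$. For $k\ge1$, (24) gives

$$\mu_k/\Gamma_k\le Q\{C/C_1+C/C_1^2+o(1)\}\le Q/2,$$

provided that $C_1$ is a large constant. Hence $Q=\mu_0$, that is, $\mu_k\le\mu_0\Gamma_k$ for all $k$.

We always have $\mu_0\le2$. If $\beta>\alpha$, then (23) lets us apply Lemma 4 at $k=0$ as well. This gives (24) for $k=0$, with an additional term $C\omega_*$. So $\mu_0\le C\omega_*+o(1)\mu_0$. In either case,

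$$\mu_0\le n^{-(\beta-\alpha)_+/\nu+o(1)}.$$

Next, $\sum_ix_i=\varrho K^2/\{2(p+\tau)\}+O(K)$ and $(\log n)^{O(K)}=n^{o(1)}$. Each $x_i$ with $i\ge1$ occurs at two sites of the chain, so

$$\Gamma_{\bar K}^2=n^{o(1)}\exp\Big(-2\nu\sum_ix_i\Big)=n^{-\nu\varrho k_0^2/(p+\tau)+o(1)}.$$

**Step 6: Conclusion.** On $\Omega$ we have $\|\bar z_{+,t}-\bar z_{-,t}\|\le\mu_{\bar K}\le\mu_0\Gamma_{\bar K}$ for every $t$. The contribution of $\Omega^c$ to (20) is at most a power of $n$ times $e^{-n^c}$. Since $n\delta^2J_*^{-2(s+\alpha)}=n^{(d-2\tau)/\nu+o(1)}$, we obtain

$$\mathrm{KL}(\mathbb P_+,\mathbb P_-)\le n^{\Delta/\nu-\nu\varrho k_0^2/(p+\tau)+o(1)}+o(1).$$

This tends to zero by (18). Hence $R_n\ge c\theta_n$, and (19) yields

$$\liminf_{n\to\infty}\frac{\log R_n+\frac{\beta+\gamma}\nu\log n}{\sqrt{\log n}}\ge-\frac{(\beta+\gamma)\varrho k_0}{p+\tau}.$$

Let $k_0$ decrease to $\nu^{-1}\{\Delta(p+\tau)/\varrho\}^{1/2}$, and then let $\rho_1$ increase to $\rho$. The right side tends to $-(\beta+\gamma)c_*/\nu$, which matches the upper bound. ∎
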